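\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diag}{\mathrm{diag}}

\title{\bf Trade-offs between depth and communication for encrypted\\ least squares identification with arbitrary client post-processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homomorphic encryption lets a server fit a model to data that it cannot read. The main cost is multiplicative depth, since $d$ levels only provide polynomials of degree $D\le 2^d$. Approximation theory does not tell how much depth is needed, because the client can process the decrypted response in any way.

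This paper proves lower bounds that hold for every such client, provided it does not consult its data again. They concern dense least squares problems with $\nu$ parameters, condition number at most $\kappa$, and relative error $\epsilon$. A deterministic single-round service returning $k$ numbers needs $kD\ge\nu\min\{\nu,\kappa\ln(1/\epsilon)\}/512$ whenever $\nu\ge10$, $\kappa\ge16$, and $\epsilon\le1/16$. In exact arithmetic, this determines the optimal depth for responses of linear length up to an additive constant. Next, let $K\approx\kappa\ln(2/\epsilon)$ be the degree used by Chebyshev iteration. If $\kappa\ge3$, $\epsilon=\nu^{-\omega(1)}$, and $K=\nu^{o(1)}$, then even a randomized single-round service of degree $\alpha K$ with fixed $\alpha<1$ must return $\nu^{2-\log_2(1+\alpha)-o(1)}$ numbers. Finally, for $R$ rounds, even $D$, and $\nu\to\infty$ with the other parameters fixed, there is an exact threshold: $2\nu$ numbers per round suffice if $RD\ge K$, and otherwise every finite-precision service needs $\nu^{1+\Omega(1)}$ bits.
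\end{abstract}

\section{Introduction}

Cloud services are attractive for control applications as long as the process data remain confidential. Adamek, Binfet, Schl\"uter, and Schulze Darup~\cite{adamek} showed that homomorphic encryption (HE) can provide this confidentiality during system identification. Their server solves a least squares problem by encrypted Newton--Schulz iterations and returns the parameters along with accuracy certificates. The price is multiplicative depth: their examples, with at most eight regressors, use 23 levels. It is natural to ask how much depth an identification service really needs.

The obvious answer is that polynomials approximating $1/x$ must have high degree. This argument overlooks the client, who holds the secret key and can divide. A diagonal system, for example, can be solved with no encrypted multiplication at all, since the server may simply return its $2\nu$ entries. For a general system, the server could return sketches, moments, or other statistics from which the client extracts the solution. The client could also re-encrypt intermediate results. A meaningful lower bound has to cover all of these options, and it has to involve the length of the response.

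\textbf{Related works and contributions.\quad}
Existing schemes use three strategies. The server can return the normal equations, which takes one level but about $\nu^2/2$ numbers. It can use determinants and leave a division to the client~\cite{wu}. Or it can iterate~\cite{adamek,esperanca}. Interaction with key holders is also common~\cite{hall,alexandru}. We are not aware of an earlier lower bound on the depth of least squares that allows arbitrary post-processing.

The closest lower bounds count matrix-vector products. The deterministic theory is classical~\cite{nemirovsky}. Derezi\'nski, Epperly, and Meyer~\cite{dem} recently showed that randomized algorithms need about $\frac14\kappa\ln(1/\epsilon)$ products, and Shamir~\cite{shamir} gave a short proof of a bound of the same order. Kacham and Woodruff~\cite{kacham} bound the rounds needed for matrix recovery from general, but noisy, linear measurements. In all these models, each answer is linear in the matrix. An HE server, in contrast, can return any polynomial of bounded degree. Short responses are essential here, since long encodings of constant degree are very powerful~\cite{ishai}.

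We prove three lower bounds for services that return $k$ polynomials of degree $D$ in each of $R$ rounds. All of them concern dense regressors and a client that does not revisit its data.
\begin{itemize}
\item Theorem~\ref{thm:short} treats deterministic single-round services, the setting of~\cite{adamek}, for all $\nu\ge10$, $\kappa\ge16$, and $\epsilon\le1/16$. For responses of linear length and exact arithmetic, the better of Cramer's rule and Chebyshev iteration is optimal up to a constant number of levels.
\item Theorem~\ref{thm:long} allows randomization and treats much longer responses, but needs $\epsilon<\nu^{-8}$. At high accuracy and moderate condition number, saving a few levels already requires a response whose exponent is close to that of the normal equations.
\item Theorem~\ref{thm:rounds} allows randomization and interaction, but needs finite precision and a dimension exponential in $RD$. It shows that rounds and degree can be exchanged only through their product if the communication is to stay nearly linear.
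\end{itemize}

Several ideas are borrowed. Varying a small part of the input, so that few responses must determine many outputs, goes back to lower bounds for simultaneous messages~\cite{bgkl}. Borsuk's theorem is a standard tool for nonlinear widths~\cite{devore}. The proof of Theorem~\ref{thm:long} combines a dimension count reminiscent of shifted partial derivatives~\cite{kayal} with the integration by parts behind the van Trees inequality~\cite{gill}. The proof of Theorem~\ref{thm:rounds} adapts the round elimination of Viola and Wigderson~\cite{viola} from pointer jumping in trees to products of orthogonal matrices.

\textbf{Outline.\quad}
Section~\ref{sec:prelim} specifies the problem, the service model, and the known upper bounds. Section~\ref{sec:main} contains the lower bounds. Section~\ref{sec:impl} discusses their meaning and their limits for implementations.

\section{Preliminaries}
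\label{sec:prelim}

\subsection{Basics on least squares identification}

We consider the problem $\min_Z\|MZ-V\|$ with $M\in\R^{l\times\nu}$, $V\in\R^l$, and $l\ge\nu$. Here, $\|\cdot\|$ is the Euclidean or spectral norm. Data are called \emph{admissible} if they satisfy the following assumption for a given $\kappa>1$.

\begin{assum}
The singular values of $M$ lie in $[1/\kappa,1]$, $\|V\|=1$, and $V=MZ^\ast$ for some $Z^\ast$.
\end{assum}

The restriction to noise-free data only strengthens a lower bound. In particular, our bounds apply to every estimator of the true parameter $Z^\ast$. Given $\epsilon\in(0,1)$, the client wants a $\hat Z$ with
\begin{equation}
\label{eq:acc}
\|\hat Z-Z^\ast\|\le\epsilon\|Z^\ast\|.
\end{equation}
Since $\|Z^\ast\|\ge1$, an entrywise error bound as in~\cite{adamek} with tolerance $\epsilon/\sqrt\nu$ implies~\eqref{eq:acc}.

Every admissible pair arises from a state space identification. Take $x(t+1)=ax(t)+Bu(t)$ with one measured state, $\nu$ inputs, $a=0$, $B=(Z^\ast)^\top$, and $x(0)=0$. Apply the rows of $M$ as inputs at even times and zero at odd times. The recorded data then consist of zeros and the entries of $M$ and $V$. Up to permutations, the regressor matrix for $(a,B)$ is $\diag(V,M)$, whose singular values also lie in $[1/\kappa,1]$.

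\subsection{Basics on encrypted services}

An arithmetic HE scheme such as CKKS~\cite{ckks} evaluates additions and multiplications. If at most $d$ ciphertext multiplications are nested, every returned value is a polynomial of degree at most $2^d$ in the data and in the client's messages. This remains true with packing and rotations, provided each decoded real number counts as one value. We assume that the client does not consult $M$ after the upload, as it could otherwise solve the problem alone. As in~\cite{adamek}, it may also supply the largest magnitude $\beta$ of the entries of $M$ and $V$.

\begin{defn}
An \emph{$(R,D,k)$-service} proceeds in $R$ rounds. In each round, $k$ real polynomials of degree at most $D\ge1$ in the entries of $M$ are selected, and the client learns their values. The selection and the final estimate $\hat Z$ are arbitrary measurable functions of $V$, $\beta$, a random seed independent of the data, and the responses received so far. The service is \emph{$\epsilon$-accurate} if~\eqref{eq:acc} holds with probability at least $2/3$ for every admissible pair. It has \emph{precision $b$} if each polynomial comes with a partition of $\R$ into at most $2^b$ intervals and the response only names the interval containing the value.
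\end{defn}

Neither party's computing time is restricted. The definition also covers approximate schemes that tolerate all decryption errors up to some bound, because these errors could be zero or could round the exact values to a grid.

\subsection{Basics on achievable trade-offs}
\label{sec:upper}

Returning $M^\top M$ and $M^\top V$ gives an exact service of depth one with $k=\nu(\nu+3)/2$. Returning the $\nu+1$ determinants in Cramer's rule for the normal equations gives an exact service with $k=\nu+1$. It has polynomial size and depth $\log_2\nu+O(1)$, since a determinant is an entry of a product of $O(\nu)$ matrices of polynomial size with affine entries~\cite{mahajan}.

For the third strategy, let $T_j$ be the Chebyshev polynomial of degree $j$, and define
\[
\chi(\lambda):=\frac{\kappa^2+1-2\kappa^2\lambda}{\kappa^2-1},\qquad
\rho:=\frac{\kappa-1}{\kappa+1},\qquad
\epsilon_j:=\frac1{T_j(\chi(0))}=\frac{2\rho^j}{1+\rho^{2j}}.
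\]
Chebyshev iteration~\cite{saad} starts at $Z_0=0$ and forms $Z_{j+1}$ as a fixed linear combination of $Z_j$, $Z_{j-1}$, and $M^\top(V-MZ_j)$, such that
\[
Z^\ast-Z_j=\epsilon_j\,T_j(\chi(M^\top M))\,Z^\ast .
\]
Hence $Z_j$ has relative error at most $\epsilon_j$. We call $K:=2\min\{j:\epsilon_j\le\epsilon\}$ the \emph{Chebyshev degree}. From $\rho^j\le\epsilon_j\le2\rho^j$ and $2/\kappa\le\ln(1/\rho)\le2/(\kappa-1)$, we obtain
\begin{equation}
\label{eq:K}
(\kappa-1)\ln(1/\epsilon)\le K\le\kappa\ln(2/\epsilon)+2.
\end{equation}
In a single round, repeated squaring yields $Z_{K/2}$ with $k=\nu$ and depth $\lceil\log_2K\rceil$. For even $D$, the server can instead perform $D/2$ steps per round, at depth $\log_2D+O(1)$, and return the last two iterates. This gives an $\epsilon$-accurate $(R,D,2\nu)$-service whenever $RD\ge K$.

\section{Lower bounds for encrypted identification}
\label{sec:main}

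We first collect two constructions of hard data. We then treat single-round services and finally allow interaction.

\subsection{Construction of hard data}

All matrices below are square, and zero rows can be appended if $l>\nu$. We always \emph{pad} a constructed pair $(M_0,V_0)$ to $M=\diag(M_0,I)$ and $V=(V_0,0)$, with an identity block of size at least one. Then $\beta=1$. Since $V$ will also be constant on each family, neither $V$ nor $\beta$ helps the service. We write $e_1$ for the first unit vector and $\Omega(\theta)$ for the planar rotation by $\theta$.

The first construction attaches a linear read-out $C$ to a system $Ax=v$. For $c>0$, let
\begin{equation}
\label{eq:readout}
\mathcal M(A,c,C):=\begin{pmatrix}A&0\\-cC&cI\end{pmatrix}
=\begin{pmatrix}A&0\\0&cI\end{pmatrix}\begin{pmatrix}I&0\\-C&I\end{pmatrix}.
\end{equation}
The solution for the right-hand side $(v,0)$ is $(x,Cx)$. The last factor and its inverse have norm at most $1+\|C\|$.

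The second construction is a block version of the classical worst case for Krylov methods (cf.~\cite{nemirovsky,shamir}).

\begin{lem}
\label{lem:chain}
Let $\kappa>1$ and $j,n\ge1$. There are a nonzero $\zeta\in\R^{j+1}$ with $|\zeta_{j+1}|\ge\epsilon_j\|\zeta\|$ and a matrix $J[U_1,\dots,U_{2j+1}]$ of size $(j+1)n$, each entry of which is a constant multiple of an entry of some $U_t\in\R^{n\times n}$, with the following properties. For all orthogonal $U_t$, the singular values of the matrix lie in $[1/\kappa,1]$. The solution for the right-hand side $e_1$ has norm $\|\zeta\|$, and its last $n$ entries are $\zeta_{j+1}U_{2j+1}\cdots U_1e_1$.
\end{lem}

\begin{proof}
Let $\lambda_0,\dots,\lambda_j\in[\kappa^{-2},1]$ be the points where $T_j\circ\chi=\pm1$, and let $\ell_i$ be their Lagrange polynomials. The signs of $\ell_i(0)$ and of $T_j(\chi(\lambda_i))$ alternate together, so $\sum_i|\ell_i(0)|=1/\epsilon_j$. The Lanczos process provides a symmetric tridiagonal matrix $G$ of size $j+1$ with nonzero subdiagonal entries and
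\[
e_1^\top f(G)e_1=c\sum_i\lambda_i|\ell_i(0)|f(\lambda_i)
\]
for all $f$, where $c>0$ is a normalization. Write $G=JJ^\top$ with $J$ lower bidiagonal, and put $\zeta:=J^{-1}e_1$. Then $\|\zeta\|^2=e_1^\top G^{-1}e_1=c/\epsilon_j$.

The vectors $J^\top q(G)e_1$ with $\deg q<j$ are exactly those with last entry zero. Choose $q$ so that this vector agrees with $\zeta$ in the first $j$ entries, and let $r(\lambda):=1-\lambda q(\lambda)$. Since $\sum_i\ell_i(0)r(\lambda_i)=r(0)=1$, the Cauchy--Schwarz inequality gives
\[
\zeta_{j+1}^2=\|J^{-1}r(G)e_1\|^2=c\sum_i|\ell_i(0)|r(\lambda_i)^2\ge c\epsilon_j=\epsilon_j^2\|\zeta\|^2.
\]
Now let $J[U_1,\dots,U_{2j+1}]$ have diagonal blocks $J_{ii}U_{2i-1}^\top$ and subdiagonal blocks $J_{i+1,i}U_{2i}$. With $P_1:=I$, $Q_i:=U_{2i-1}P_i$, and $P_{i+1}:=U_{2i}Q_i$, this matrix equals $\diag(P_i)(J\otimes I)\diag(Q_i)^\top$. Its singular values are thus the $\sqrt{\lambda_i}$, and the solution has the blocks $\zeta_iQ_ie_1$.
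\end{proof}

\subsection{Single-round services with short responses}

The idea is to move the data along a circle. A response of degree $D$ then has only $O(D)$ Fourier coefficients, whereas the solution has about $\min\{\nu,\kappa\ln(1/\epsilon)\}$ significant ones. Each of the latter can carry a separate column of a read-out matrix. We need a large symmetric family of such matrices, which we derive from Roth's rank codes~\cite{roth}.

\begin{lem}
\label{lem:odd}
Let $n\ge m\ge1$ and $N:=(n-m+1)\lceil m/2\rceil$. There is a continuous odd map $z\mapsto B(z)\in\R^{n\times m}$ on the unit sphere of $\R^N$ with $\|B(z)\|\le1$ and $\|B(z)\|_F^2\ge m/2$.
\end{lem}

\begin{proof}
Identify $z$ with polynomials $\pi_0,\dots,\pi_{n-m}$ of degree less than $\lceil m/2\rceil$. Let $Y=Y(z)$ have the entries $Y_{i+t,i}=\pi_t(i)$ and zeros elsewhere. If $t$ is minimal with $\pi_t\ne0$, then rows $t+1,\dots,t+m$ form a triangular matrix with more than $m/2$ nonzero diagonal entries. By compactness, the $\lfloor m/2\rfloor+1$ largest singular values of $Y$ are therefore bounded away from zero on the sphere. Hence $B:=Y(Y^\top Y+\tau I)^{-1/2}$ has the stated properties for a sufficiently small $\tau>0$.
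\end{proof}

\begin{thm}
\label{thm:short}
Let $\nu\ge10$, $\kappa\ge16$, and $\epsilon\le1/16$. Every deterministic $\epsilon$-accurate $(1,D,k)$-service, even with exact responses, satisfies
\[
kD\ \ge\ \frac{\nu}{512}\,\min\{\nu,\ \kappa\ln(1/\epsilon)\}.
\]
\end{thm}

\begin{proof}
Let $X:=\min\{\nu/10,\kappa\ln(1/\epsilon)/32\}\ge1$, $m:=\lfloor X\rfloor$, $n:=\nu-2m-3$, and $q:=1-8/\kappa$. Then $n-m+1\ge\nu/2$, so Lemma~\ref{lem:odd} applies with $N\ge\nu m/4$. Moreover,
\begin{equation}
\label{eq:decay}
q^m>e^{-16m/\kappa}\ge\sqrt\epsilon\ge4\epsilon.
\end{equation}
Let $S$ be the lower shift of size $m+1$ and $A(\theta):=I-qS\otimes\Omega(\theta)$. The singular values of $A(\theta)$ lie in $[8/\kappa,2]$, and $x:=A(\theta)^{-1}e_1$ has the blocks $q^i(\cos i\theta,\sin i\theta)$ for $i=0,\dots,m$. Let $\Pi$ select the coordinates $\Pi x=(q^i\sin i\theta)_{i=1}^m$. For $B\in\R^{n\times m}$ with $\|B\|\le1$, let $M(\theta,B)$ be the padded version of $\frac14\mathcal M(A(\theta),8/\kappa,B\Pi)$, and let $V=e_1$. These data are admissible by~\eqref{eq:readout}, and
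\[
Z^\ast(\theta,B)=4(x,B\Pi x,0),\qquad\|Z^\ast(\theta,B)\|\le4\sqrt{2(m+1)}\le8\sqrt m.
\]

Let $p_1,\dots,p_k$ be the polynomials of the service. In
\[
p_i\big(M(\theta,B(z))\big)-p_i\big(M(\theta,-B(z))\big),
\]
all monomials without an entry of $B$ cancel. This difference is thus a trigonometric polynomial in $\theta$ of degree at most $D-1$. Its $2D-1$ real coefficients are continuous odd functions of $z$.

Suppose that $k(2D-1)<N$. By the Borsuk--Ulam theorem, all these coefficients vanish at some $z$. For $B=B(z)$, the service then returns the same estimate on $M(\theta,B)$ and $M(\theta,-B)$ for every $\theta$. Consequently, $8\|B\Pi x\|\le16\epsilon\sqrt m$ for every $\theta$. On the other hand, the mean of $\|B\Pi x\|^2$ over $\theta$ is at least $\frac12q^{2m}\|B\|_F^2\ge q^{2m}m/4$. This yields $q^m\le4\epsilon$, contradicting~\eqref{eq:decay}. Hence $2kD\ge N\ge\nu X/8$, and the claim follows.
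\end{proof}

Since $D\le2^d$, Theorem~\ref{thm:short} and Section~\ref{sec:upper} determine the optimal depth.

\begin{cor}
\label{cor:depth}
Under the assumptions of Theorem~\ref{thm:short}, let $C\ge2$. In exact arithmetic, the smallest depth of a deterministic $\epsilon$-accurate single-round service with $k\le C\nu$ differs from $\log_2\min\{\nu,\kappa\ln(1/\epsilon)\}$ by at most $\log_2C+O(1)$, with an absolute constant.
\end{cor}

\subsection{Randomized single-round services with long responses}

Theorem~\ref{thm:short} leaves open whether constant depth suffices once $k\approx\nu K$, which can be far below $\nu^2$. To exclude this, we replace the circle by a torus and let the perturbation of the read-out depend on the position on the torus. Counting dimensions gives a vector field along which all responses are constant. Its frequencies are bounded, so integration by parts limits what any decoder can achieve.

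\begin{thm}
\label{thm:long}
Let $\kappa\ge3$, $j\ge1$, and $m:=2j+1$. Assume $D\le m\le\nu/4$ and $\epsilon\le\rho^j\nu^{-8}$. Every $\epsilon$-accurate $(1,D,k)$-service, even with randomization and exact responses, satisfies
\[
k\ \ge\ \frac{\nu}{300}\left(\frac{\nu}{4m}\right)^{1-\log_2(1+D/m)}.
\]
\end{thm}

\begin{proof}
\emph{Step 1: The data.}
Note that $\nu\ge12$. Choose the integer $s\ge1$ with $\nu/(4m)<2^s\le\nu/(2m)$, and define
\[
\Sigma:=\{\sigma\in\{\pm1\}^s:\sigma_1=1\},\qquad n:=\nu-1-2^s(j+1),\qquad N:=n|\Sigma|.
\]
Since $2^s(j+1)\le\nu/3$, we have $n\ge\nu/2$. Also $|\Sigma|\le\nu/12$, and hence $\nu2^s/4\le N\le\nu^2/12$.

Let $\tau:=1/\nu$. We apply Lemma~\ref{lem:chain} with block size two and with $\kappa':=(1-\tau)^2\kappa$ in place of $\kappa$. We have $\kappa'>1+\sqrt2$, and in this range $\mathrm d\ln\rho/\mathrm d\ln\kappa=2\kappa/(\kappa^2-1)\le1$. Therefore
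\begin{equation}
\label{eq:tail}
|\zeta_{j+1}|\ge\rho^j(1-\tau)^{2j}\|\zeta\|\ge\tfrac12\rho^j\|\zeta\|.
\end{equation}

Draw independent uniform angles $\theta_1,\dots,\theta_s$ and $\varphi_{a\sigma}$, for $1\le a\le n$ and $\sigma\in\Sigma$. Let $A$ be block diagonal with one block $J[\Omega(\sigma^\top\theta),\dots,\Omega(\sigma^\top\theta)]$ for each $\sigma\in\Sigma$. Let $v$ consist of the blocks $|\Sigma|^{-1/2}e_1$. Then $x:=A^{-1}v$ has norm $\|\zeta\|$, and a coordinate selection $\Pi$ gives
\[
(\Pi x)_\sigma=|\Sigma|^{-1/2}\zeta_{j+1}\cos(m\sigma^\top\theta).
\]
Put $B_{a\sigma}:=N^{-1/2}\cos\varphi_{a\sigma}$, so that $\|B\|\le1$. We pad $(1-\tau)\mathcal M(A,1,\tau B\Pi)$ and $(v,0)$ to obtain $M$ and $V$. These data are admissible by~\eqref{eq:readout}, since $1/(1+\tau)\ge1-\tau$. Each entry of $M$ has trigonometric degree at most one in each angle.

The solution $Z^\ast=(x,\tau B\Pi x,0)/(1-\tau)$ has norm at most $\sqrt2\|\zeta\|/(1-\tau)$. Entry $a$ of its second block equals
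\[
\frac{\tau\zeta_{j+1}}{(1-\tau)\sqrt{N|\Sigma|}}\;y_a,\qquad\text{where}\quad
y_a:=\sum_{\sigma\in\Sigma}\cos\varphi_{a\sigma}\cos(m\sigma^\top\theta).
\]
Fix a seed for which~\eqref{eq:acc} holds with probability at least $2/3$ over the angles. Let $p=(p_1,\dots,p_k)$ be the response, viewed as a function of the angles, and let $t:=\nu^{-11/2}$. By~\eqref{eq:tail}, an estimate satisfying~\eqref{eq:acc} determines every $y_a$ up to the error
\begin{equation}
\label{eq:yerror}
2\sqrt2\,\epsilon\rho^{-j}\nu\sqrt{N|\Sigma|}\le\tfrac{2\sqrt2}{12}\,t\le t/4.
\end{equation}

\emph{Step 2: A field that preserves the response.}
Let $L:=2DN$. Let $\mathcal T$ be the space of complex trigonometric polynomials whose $\theta$-frequencies lie in $\{0,\dots,2m-1\}^s$ and whose $\varphi$-frequencies lie in $\{0,\dots,L-1\}^N$. For a field $\xi=(\xi_{a\sigma})\in\mathcal T^N$, write
\[
\|\xi\|_{L^2}^2:=\sum_{a,\sigma}\E|\xi_{a\sigma}|^2,\qquad
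\xi\cdot\nabla:=\sum_{a,\sigma}\xi_{a\sigma}\frac{\partial}{\partial\varphi_{a\sigma}}.
\]
Each $p_i$ has degree at most $D$ in each angle. Hence $\xi\cdot\nabla p_i$ lies in a space of dimension $(2m+2D)^s(L+2D)^N$. The fields with $\xi\cdot\nabla p=0$ thus form a subspace whose codimension, divided by $\dim\mathcal T^N=N(2m)^sL^N$, is at most
\begin{equation}
\label{eq:mu}
\mu:=\frac{e\,k}{N}\left(1+\frac Dm\right)^s.
\end{equation}
The fields that have a single exponential in one component and zeros elsewhere form an orthonormal basis of $\mathcal T^N$. Their squared distances from the subspace sum to its codimension. So there is a basis field $\xi^0$ whose orthogonal projection $\xi$ onto the subspace satisfies
\[
\xi\cdot\nabla p=0,\qquad\|\xi\|_{L^2}\le1,\qquad\|\xi-\xi^0\|_{L^2}^2\le\mu.
\]
Let $(a,\sigma_0)$ be the nonzero component of $\xi^0$. This index $a$ is fixed from now on.

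\emph{Step 3: The field changes the solution.}
For any $\vartheta\in\mathcal T^N$, we have
\[
\vartheta\cdot\nabla y_a=-\frac12\sum_{\sigma\in\Sigma}\sum_\pm\vartheta_{a\sigma}\sin\varphi_{a\sigma}\;e^{\pm\mathrm im\sigma^\top\theta}.
\]
The $\theta$-frequencies of these $2^s$ terms lie in the pairwise disjoint cubes $\{0,\dots,2m-1\}^s\pm m\sigma$. The terms are therefore orthogonal, and $\E|\vartheta\cdot\nabla y_a|^2\le\frac12\|\vartheta\|_{L^2}^2$. For $f:=\xi\cdot\nabla y_a$ and $f^0:=\xi^0\cdot\nabla y_a$, this gives
\begin{equation}
\label{eq:f}
\E|f|^2\le1,\qquad\E|f-f^0|^2\le\mu/2.
\end{equation}
Furthermore, $|f^0|=|\sin\varphi_{a\sigma_0}\cos(m\sigma_0^\top\theta)|$, so $\E|f^0|^2=1/4$ and $\E|f^0|^4=9/64$.

\emph{Step 4: No decoder can follow the change.}
By~\eqref{eq:yerror}, some measurable function of $p$ is within $t/4$ of $y_a$ with probability at least $2/3$. Measurable functions on $\R^k$ can be approximated in probability by smooth ones. Hence there is a smooth $\hat y$ for which the event $\mathcal S:=\{|y_a-\hat y(p)|\le t/2\}$ has probability at least $0.65$.

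The real field $X:=\mathrm{Re}(\bar f\xi)$ satisfies $X\cdot\nabla p=0$ and $X\cdot\nabla y_a=|f|^2$. The functions $f$ and $\xi_{a'\sigma}$ have degree at most $L$ in each $\varphi$-angle, so a partial derivative increases their $L^2$ norms by a factor of at most $L$. The product rule and the Cauchy--Schwarz inequality give
\[
\E|\mathrm{div}X|\le2L\sum_{a',\sigma}\big(\E|\xi_{a'\sigma}|^2\big)^{1/2}\le2L\sqrt N=4DN^{3/2}.
\]
Choose a smooth nondecreasing $\psi$ with $|\psi|\le t$ and $\psi'\ge1$ on $[-t/2,t/2]$, and let $\Psi:=\psi(y_a-\hat y(p))$. Integration by parts on the torus yields
\[
\E\big[|f|^2 1_{\mathcal S}\big]\le\E[X\cdot\nabla\Psi]=-\E[\Psi\,\mathrm{div}X]\le4tDN^{3/2}\le(12\nu)^{-3/2}<41^{-2}.
\]
On the other hand, $\E[|f^0|^21_{\mathcal S}]\ge\frac14-\frac38\sqrt{0.35}>6^{-2}$. By~\eqref{eq:f} and the triangle inequality, $\sqrt{\mu/2}\ge\frac16-\frac1{41}$, and so $\mu\ge1/25$. Inserting this and $N\ge\nu2^s/4$ into~\eqref{eq:mu} gives
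\[
k\ge\frac{\nu}{100e}\,(2^s)^{1-\log_2(1+D/m)}.
\]
The exponent is nonnegative and $2^s>\nu/(4m)$, which completes the proof.
\end{proof}

The exponent stays positive up to the Chebyshev degree itself, as the next statement shows.

\begin{cor}
\label{cor:long}
Fix $\alpha,\delta\in(0,1)$. Let $\nu\to\infty$ with $\kappa\ge3$, $\ln(1/\epsilon)/\ln\nu\to\infty$, and $K\le\nu^{1-\delta}$. Every $\epsilon$-accurate $(1,D,k)$-service with $D\le\alpha K$ has
\[
k\ge\nu^{1+\delta(1-\log_2(1+\alpha))-o(1)}.
\]
In particular, $k=\nu^{1+o(1)}$ requires $D\ge(1-o(1))K$. If $K=\nu^{o(1)}$, then $D\le\alpha K$ requires $k\ge\nu^{2-\log_2(1+\alpha)-o(1)}$.
\end{cor}

\begin{proof}
Let $j$ be the largest integer with $\rho^j\ge\epsilon\nu^8$. Both $m=2j+1$ and $K$ equal $(2+o(1))\ln(1/\epsilon)/\ln(1/\rho)$. Thus $D\le m\le\nu/4$ for large $\nu$, and Theorem~\ref{thm:long} applies. The last two claims follow by letting $\alpha\to1$ and $\delta\to1$, respectively.
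\end{proof}

\subsection{Interactive services}

The two families above become easy with a second round, since the first response can reveal $\theta$. We therefore insert large random orthogonal matrices into Lemma~\ref{lem:chain}. The next lemma shows that a round of degree $D$ advances through at most $D$ factors of their product, although each response may involve all factors.

\begin{lem}
\label{lem:rounds}
Let $s\ge D$ be an integer, $H:=Rs$, $\delta\in(0,1]$, $\eta:=\delta/(2H)$, and $\lambda:=\eta^2n/16$. Let $g\ge1$ be an integer with $g^H\le2\lambda$, and define
\[
C:=k\binom{s}{D-1}g^{D-1-s}(b+\ln n).
\]
Let $U_1,\dots,U_{H+1}$ be independent Haar distributed orthogonal $n\times n$ matrices. Suppose a deterministic $(R,D,k)$-service of precision $b$ is run on their entries and outputs a unit vector $\hat x$. Then
\[
\Prob\big(\hat x^\top U_{H+1}\cdots U_1e_1\ge\delta\big)\le2^{H+2}\exp\Big(RC-\frac{\lambda}{4H}\Big).
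\]
\end{lem}

\begin{proof}
\emph{Step 1: A concentration bound.}
Call a sequence of unit vectors \emph{$\omega$-spread} if the projection of each onto the span of its predecessors has norm at most $\omega$. Let $x_1,x_2,\dots$ be such a sequence with $\omega<1$ and at most $g^H$ members. Let $U$ be Haar distributed, and reveal $Ux_1,Ux_2,\dots$ in turn. Then
\begin{equation}
\label{eq:split}
Ux_i=u_i+c_iw_i,\qquad\|u_i\|\le\omega,\qquad0<c_i\le1.
\end{equation}
Here $u_i$ is determined by the past, and $w_i$ is conditionally uniform on the unit sphere of a subspace of dimension $n'\ge n-g^H$. Since $1\le g^H\le n/32$, we have $n'\ge n/2+2$.

Let $\Pi$ be an orthogonal projection of rank at most $g^H$ that is determined by the past. The conditional mean of $\|\Pi w_i\|$ is at most $\sqrt{2g^H/n}\le\eta/2$. A $1$-Lipschitz function on the unit sphere of $\R^{n'}$ exceeds its mean by $r$ or more with probability at most $e^{-(n'-2)r^2/2}$~\cite{ledoux}. Hence
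\begin{equation}
\label{eq:conc}
\Prob(\|\Pi w_i\|\ge\eta\mid\text{past})\le e^{-\lambda}.
\end{equation}

\emph{Step 2: The invariant.}
Call the event in the lemma a success, and write its probability as $e^{-a_0}$. Put $a_t:=a_0+t\ln2+\lfloor t/s\rfloor C$. If the claim fails, then
\begin{equation}
\label{eq:contra}
a_H+2\ln2<\lambda/(4H).
\end{equation}
For $t=1,\dots,H$, we will fix $g$ alternatives $U_t^1,\dots,U_t^g$ for the factor $U_t$. For $\gamma\in\{1,\dots,g\}^t$, write $U^\gamma:=(U_1^{\gamma_1},\dots,U_t^{\gamma_t})$ and $x_\gamma:=U_t^{\gamma_t}\cdots U_1^{\gamma_1}e_1$. We also construct a set $\mathcal E_t$ of tuples $W=(U_{t+1},\dots,U_{H+1})$ and an ordered set $\Gamma_t\subseteq\{1,\dots,g\}^t$ with the following properties.
\begin{itemize}
\item[(a)] $\Prob(\mathcal E_t)\ge\exp(-a_tg^t)$.
\item[(b)] The service succeeds on $(U^\gamma,W)$ for all $\gamma\in\{1,\dots,g\}^t$ and $W\in\mathcal E_t$. On these inputs, the response in each round $r\le t/s$ depends only on $\gamma_1,\dots,\gamma_{rs}$.
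\item[(c)] $|\Gamma_t|\ge(1-\frac1{2H})^tg^t\ge g^t/2$, and $(x_\gamma)_{\gamma\in\Gamma_t}$ is $t\eta$-spread.
\end{itemize}
For $t=0$, we take the success event and the single vector $e_1$. Assume the properties hold for $t-1$.

\emph{Step 3: Choosing the alternatives.}
Draw $U_t^1,\dots,U_t^g$ and $W$ independently. By Jensen's inequality over $W$, all $g$ tuples $(U_t^i,W)$ lie in $\mathcal E_{t-1}$ with probability at least $\Prob(\mathcal E_{t-1})^g\ge\exp(-a_{t-1}g^t)$.

Reveal the $N:=g|\Gamma_{t-1}|$ vectors $U_t^ix_\gamma$, ordered first by $i$ and then by $\gamma\in\Gamma_{t-1}$. Call $(\gamma,i)$ bad if its vector $w$ in~\eqref{eq:split} has a projection of norm at least $\eta$ onto the span of all vectors revealed earlier. By~\eqref{eq:conc}, a union bound over subsets, and~\eqref{eq:contra}, more than $N/(2H)$ pairs are bad with probability at most
\[
2^Ne^{-\lambda N/(2H)}\le\exp\Big(g^t\Big(\ln2-\frac\lambda{4H}\Big)\Big)\le\tfrac12\exp(-a_{t-1}g^t).
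\]
We can therefore fix the alternatives so that at most $N/(2H)$ pairs are bad and
\[
\mathcal E':=\{W:(U_t^i,W)\in\mathcal E_{t-1}\text{ for all }i\}
\]
has probability at least $\exp(-(a_{t-1}+\ln2)g^t)$. The pairs that are not bad form $\Gamma_t$, and (c) follows from~\eqref{eq:split}. If $s$ does not divide $t$, then $\mathcal E_t:=\mathcal E'$ satisfies (a) and (b).

\emph{Step 4: Fixing the responses of one round.}
Let $t=rs$, and fix the first $t-s$ indices of $\gamma$. By (b), this fixes the polynomials and partitions of round $r$ for all $W\in\mathcal E'$. Consider one such polynomial as a function of the last $s$ indices, that is, as a vector in $\R^{g^s}$ depending on $W$.

The monomials without an entry of $W$ contribute a fixed vector. Every other monomial depends on at most $D-1$ of the $s$ indices. As $W$ varies, the vector thus stays in an affine space of dimension at most $h:=\binom s{D-1}g^{D-1}$. Its quantized version is determined by membership in fewer than $2^bg^s$ half-spaces. Any $u$ half-spaces in $\R^h$ produce at most $\sum_{i\le h}\binom ui\le(u+1)^h$ membership patterns. So there are at most $(2^bg^s)^h$ quantized versions.

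There are $k$ polynomials for each of the $g^{t-s}$ choices of the first indices. The list of round-$r$ responses for all $\gamma$ therefore takes at most
\[
(2^bg^s)^{hkg^{t-s}}\le\exp(Cg^t)
\]
values on $\mathcal E'$. Let $\mathcal E_t$ be the part of $\mathcal E'$ on which the most likely list occurs. Then (a) and (b) hold.

\emph{Step 5: The last factor.}
For $t=H$, all responses are constant on $\mathcal E_H$ for each $\gamma$, and so is the output $\hat x_\gamma$. Every $U\in\mathcal E_H$ satisfies $\hat x_\gamma^\top Ux_\gamma\ge\delta$ for all $\gamma\in\Gamma_H$. The $x_\gamma$ are $\delta/2$-spread, so~\eqref{eq:split} forces $|\hat x_\gamma^\top w_\gamma|\ge\delta/2\ge\eta$ for each of them. Applying~\eqref{eq:conc} to the projections onto the $\hat x_\gamma$ gives $\Prob(\mathcal E_H)\le\exp(-\lambda g^H/2)$. With (a), we obtain $a_H\ge\lambda/2$, contradicting~\eqref{eq:contra}.
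\end{proof}

\begin{thm}
\label{thm:rounds}
Fix $\kappa>1$, $\epsilon\in(0,1)$, and positive integers $R$ and $s\ge D$ with $Rs\le K-2$. There are $c>0$ and $\nu_0$, depending only on these parameters, such that for $\nu\ge\nu_0$ every $\epsilon$-accurate $(R,D,k)$-service of precision $b$, randomized or not, satisfies
\[
k\,(b+\ln\nu)\ \ge\ c\,\nu^{1+\frac{s-D+1}{Rs}}.
\]
\end{thm}

\begin{proof}
Let $H:=Rs$ and $j:=\lceil H/2\rceil$. Since $K$ is even, we have $2j\le K-2$, and thus $\epsilon<\epsilon_j$. We pad the data of Lemma~\ref{lem:chain} with $n:=\lfloor(\nu-1)/(j+1)\rfloor$ and independent Haar matrices $U_1,\dots,U_{H+1}$. If $H$ is odd, we set the remaining factor $U_{H+2}$ to $I$. Fix a seed for which~\eqref{eq:acc} holds with probability at least $2/3$ on these data.

Whenever~\eqref{eq:acc} holds, block $j+1$ of $\hat Z/\zeta_{j+1}$ is within $\epsilon/\epsilon_j<1$ of the unit vector $x:=U_{H+1}\cdots U_1e_1$. Its direction $\hat x$ then satisfies
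\[
\hat x^\top x\ge\delta:=\sqrt{1-(\epsilon/\epsilon_j)^2}.
\]
Apply Lemma~\ref{lem:rounds} with $g:=\lfloor(2\lambda)^{1/H}\rfloor$. Here $\lambda=\Theta(\nu)$ and $g=\Theta(\nu^{1/H})$. For large $\nu$, the lemma gives $RC\ge\lambda/(8H)$, that is,
\[
k\,(b+\ln n)\ge\frac{\lambda\,g^{s-D+1}}{8HR\binom s{D-1}},
\]
which proves the claim.
\end{proof}

\begin{cor}
\label{cor:threshold}
Fix $\kappa>1$, $\epsilon\in(0,1)$, $R$, and an even $D$, and let $\nu\to\infty$. If $RD<K$, every $\epsilon$-accurate $(R,D,k)$-service of precision $b\ge1$ has $kb=\Omega(\nu^{1+1/(RD)}/\ln\nu)$. If $RD\ge K$, then $k=2\nu$ exact responses suffice, and precision $b=O(\log\nu)$ suffices unless $\epsilon=\epsilon_{RD/2}$.
\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm:rounds} with $s=D$, as $RD$ and $K$ are even. For the second, use the service from Section~\ref{sec:upper}. Its iterates have norm at most $2\kappa$. Rounding them to $b$ bits per entry changes the result by $O(\sqrt\nu\,2^{-b})$, with a constant depending only on $\kappa$, $R$, and $D$. For a suitable $b=O(\log\nu)$, this is below $\epsilon-\epsilon_{RD/2}$.
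\end{proof}

\section{Implications for implementations}
\label{sec:impl}

\subsection{Size of the trade-offs}

For $\kappa=100$ and $\epsilon=10^{-3}$, we find $K=762$, so Chebyshev iteration needs ten levels in a single round. Newton--Schulz iteration, started at the best multiple of $M^\top$, has the worst-case error $((\kappa^2-1)/(\kappa^2+1))^{2^i}$ after $i$ steps and needs 16 steps. That Chebyshev acceleration closes such gaps is well known~\cite{pan}.

Our results limit any further saving. In the regime $K=\nu^{o(1)}$ of Corollary~\ref{cor:long}, a depth that lies one, two, three, or four levels below $\log_2K$ requires, for large $\nu$, at least $\nu^{1.41}$, $\nu^{1.67}$, $\nu^{1.83}$, or $\nu^{1.91}$ returned numbers, respectively. In the regime of Corollary~\ref{cor:threshold}, $R$ rounds with nearly linear communication require depth at least $\log_2(K/R)$. Sophisticated processing by the client therefore saves no more, up to a constant number of levels, than re-encrypting two iterates.

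\subsection{Scope of the bounds}

The bounds describe growth with the problem size. Their constants are too weak to constrain the small examples of~\cite{adamek}, and the proof of Theorem~\ref{thm:rounds} gains over the trivial bound only if $g\ge2$, which needs $\nu>2^{Rs}$. In particular, that theorem does not subsume the matrix-vector bounds of~\cite{dem,shamir}, which hold in polynomial dimension and exact arithmetic.

The restriction to dense regressors, as they occur for systems with many inputs, is necessary. For a single-input single-output transfer function, $M$ consists of two Hankel blocks. The normal equations are then determined by $O(\nu)$ correlation sums and boundary samples, so one level and a response of linear length suffice.

Theorems~\ref{thm:short} and~\ref{thm:long} assume that the data are encrypted as numbers and not bit by bit. Lemma~\ref{lem:rounds} only uses that each monomial involves at most $D$ data entries. Theorem~\ref{thm:rounds} therefore also holds if the client encrypts arbitrary functions of individual entries, such as their bits.

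\section{Conclusions and Outlook}

We have shown that, for dense least squares problems and in the regimes stated above, a client cannot relieve the server of multiplicative depth without paying in communication or in rounds. For deterministic single-round services with responses of linear length, the optimal depth in exact arithmetic is $\log_2\min\{\nu,\kappa\ln(1/\epsilon)\}+O(1)$. For interactive finite-precision services of even degree in high dimension, the threshold for nearly linear communication lies exactly at $RD=K$.

Two questions remain open. First, we do not know whether the exponent in Theorem~\ref{thm:long} is attained or whether every degree noticeably below $K$ requires a nearly quadratic response. Second, it would be valuable to prove the interactive threshold in a dimension polynomial in $K$.

\end{document}
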